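# Under Gaussian Noise, the Largest Prediction Gain of Unmatched Preconditioning Is Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

When the two steps of the proximal gradient algorithm use unmatched metrics, its limit may be closer to the ground truth than the penalized least-squares solution. We ask whether this advantage survives when the matched method is free to use another convex regularizer. We consider injective linear models with Gaussian noise, unmatched schemes with a strongly monotone linear part, and the mean squared prediction error. Suppose that the mismatch has condition number at most $\chi$ and that the whitened noise-free data have norm at most $R$. The largest possible gain, over all dimensions and regularizers, is then $(2+o(1))\ln\min\{\chi,R\}$ as this minimum grows. The upper bound is achieved by a single convex regularizer, simultaneously for all such ground truths. The lower bound already holds for denoising with a diagonal metric.

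**Index Terms:** Convex regularization, Gaussian noise, optimal transport, proximal methods, unmatched preconditioning.

## I. Introduction

Preconditioning the proximal gradient algorithm (PGA) leaves its fixed points unchanged as long as the gradient preconditioner $P$ is the inverse of the proximity metric $Q$. Savanier, Chouzenoux, Pesquet, and Riddell [1] dropped this requirement to make the iterations cheaper. They established convergence conditions and bounded the distance between the new limit and the original minimizer. In their tomography experiments, the new limit was also the more accurate of the two.

This observation has two possible explanations. The mismatch may merely compensate for an imperfect regularizer, so that a matched method with a better regularizer would do as well. Alternatively, it may reach an accuracy that no matched convex method can attain. For linear estimators, classical results of Cohen [2] and Rao [3] show that the first explanation is the right one. To our knowledge, the question has not been studied for the nonlinear estimators of [1]. Related work is reviewed in Appendix A.

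We answer it for injective models with Gaussian noise, under the strong monotonicity condition of [1], with errors measured in the data space. We show (*i*) that an unmatched scheme can beat every matched convex method by an arbitrarily large factor, (*ii*) that this factor is at most logarithmic in the condition number of the mismatch and, separately, in the signal-to-noise ratio, and (*iii*) that both bounds have the exact leading constant $2$. Section II defines the two families of estimators. Section III states the result and proves the upper bounds. Section IV gives an extremal example, and Section V concludes.

## II. Matched and unmatched estimators

*a) Notation:* The Euclidean, spectral, and Frobenius norms are $\|\cdot\|$, $|||\cdot|||$, and $\|\cdot\|_{\rm F}$. We set $\|x\|_Q^2=\langle x\mid Qx\rangle$ and $\operatorname{cond}A=|||A|||\,|||A^{-1}|||$. A square matrix is called *positive* if its symmetric part is positive definite. The Jacobian of a map $F$ is $\nabla F$, and $\varphi$ is the standard Gaussian density.

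The class of proper lower semicontinuous convex functions is $\Gamma_0(\mathbb R^N)$, and $\mathcal P$ is the set of their proximity operators. By Moreau's theorem [4], $\mathcal P$ consists exactly of the nonexpansive gradients of convex functions. It is convex, closed under locally uniform limits, and stable under $p\mapsto \mathrm{Id}-p$.

*b) Model:* We observe $y=H\overline x+b$, where $\overline x\in\mathbb R^N$ and $b$ is zero-mean Gaussian with positive definite precision matrix $W$. We assume that $M=H^\top WH$ is invertible. The prediction error of an estimate $x$ is $\|x-\overline x\|_M^2=\|Hx-H\overline x\|_W^2$.

*c) Estimators:* The *matched* estimator with regularizer $g'\in\Gamma_0(\mathbb R^N)$ is

$$\widehat x=\operatorname*{argmin}_{x\in\mathbb R^N}\ \tfrac12\|y-Hx\|_W^2+g'(x).\tag{1}$$

Let $g\in\Gamma_0(\mathbb R^N)$, let $Q$ be symmetric positive definite, and let $P\in\mathbb R^{N\times N}$. The *unmatched* estimator $\widetilde x$ is the fixed point of the scheme of [1], with its ridge parameter set to zero:

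$$QP(H^\top Wy-M\widetilde x)\in\partial g(\widetilde x).\tag{2}$$

We call $(g,P,Q)$ *regular* if $QPM$ is positive, which is the condition $\lambda_{\min}>0$ of [1]. Then $QPM+\partial g$ is maximally and strongly monotone, so (2) has a unique solution. The Newton choice $P=M^{-1}$ is always regular. No symmetry of $P$ is required. The *mismatch* is the positive matrix

$$A=M^{-1/2}QPM^{1/2},$$

which equals $\mathrm{Id}$ when $P=Q^{-1}$.

*d) Whitening:* Set $u=M^{1/2}\overline x$ and $z=M^{-1/2}H^\top Wy$. Then $z=u+\xi$ with $\xi\sim\mathcal N(0,\mathrm{Id})$. The mean prediction error of an estimator $M^{-1/2}f(z)$ is

$$\mathcal R_f(u)=\mathsf E\|f(u+\xi)-u\|^2 .$$

The matched estimators correspond exactly to the maps in $\mathcal P$. The unmatched estimator corresponds to the map $f$ defined by

$$A(z-f(z))\in\partial\psi(f(z)),\qquad \psi=g\circ M^{-1/2}.\tag{3}$$

By monotonicity of $\partial\psi$, increments satisfy $\langle A(\Delta z-\Delta f)\mid\Delta f\rangle\geqslant0$. Since $A$ is positive, this implies that

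$$f\text{ is Lipschitz continuous and }A(\mathrm{Id}-f)\text{ is monotone.}\tag{4}$$

The upper bounds use only Property (4).

## III. Gain of unmatched metrics

### A. Main result

**Definition III.1** Let $\chi,R\in[1,+\infty]$. The *gain* $\Gamma(\chi,R)$ is the infimum of the constants $c$ with the following property. For every dimension, every model as above, and every regular $(g,P,Q)$ with $\operatorname{cond}A\leqslant\chi$, there exists $g'\in\Gamma_0(\mathbb R^N)$ such that

$$\mathsf E\|\widehat x-\overline x\|_M^2\leqslant c\,\mathsf E\|\widetilde x-\overline x\|_M^2\quad\text{whenever }\|\overline x\|_M\leqslant R.\tag{5}$$

The function $g'$ may depend on the model, on $(g,P,Q)$, and on $R$, but not on $\overline x$ or $y$.

**Theorem III.2** *Let $t=\min\{\chi,R\}$ be finite. As $t\to+\infty$, uniformly in the larger parameter, which may be infinite,*

$$(2-o(1))\ln t\ \leqslant\ \Gamma(\chi,R)\ \leqslant\ 2\ln t+O(\sqrt{\ln t}).$$

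To treat the reconstruction error, define $\Gamma_\omega(\chi,R)$ in the same way, with both errors in (5) measured in the Euclidean norm and with models restricted to $\operatorname{cond}M\leqslant\omega$.

**Corollary III.3** *For every fixed $\omega\geqslant1$, $\Gamma_\omega(\chi,R)=(2\omega+o(1))\ln t$ as $t\to+\infty$.*

Equivalence of norms gives $\Gamma_\omega\leqslant\omega\Gamma$. Both lower bounds are proved in Section IV.

### B. A regularizer built from optimal transport

We first reduce (5) to a bound on average risks. The following minimax lemma is proved in Appendix B.

**Lemma III.4** *Let $\mathcal B$ be a closed ball or $\mathbb R^N$, and let $h\colon\mathcal B\to\mathbb R$ be continuous. Suppose that, for every random vector $X$ taking finitely many values in $\mathcal B$, some $p\in\mathcal P$ satisfies $\mathsf E\mathcal R_p(X)\leqslant\mathsf Eh(X)$. Then some $p\in\mathcal P$ satisfies $\mathcal R_p\leqslant h$ on $\mathcal B$.*

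Let $X$ take finitely many values and be independent of $\xi$. Let $\pi$ be the density of $Y=X+\xi$. We use three published results.

- There is a gradient $T$ of a convex function such that $T(Y)$ is standard Gaussian and maximizes $\mathsf E\langle Y\mid\zeta\rangle$ among standard Gaussian vectors $\zeta$ (Brenier [5]).
- If $\pi$ is smooth and positive with $-\nabla^2\ln\pi\preceq\mathrm{Id}$, then $T$ is nonexpansive (Caffarelli [6], in the form of [7, Theorem 1]). This applies here because $-\nabla^2\ln\pi=\mathrm{Id}-\operatorname{Cov}(X\mid Y=\cdot)$.
- The equation $\pi=\varphi(T)\det\nabla T$ holds almost everywhere (McCann [8]).

Thus $G=\nabla T(Y)$ satisfies $0\prec G\preceq\mathrm{Id}$ almost surely. Moreover, $\mathrm{Id}-T\in\mathcal P$ is a matched estimator. Its average risk is

$$\rho(X)^2=\mathsf E\mathcal R_{\mathrm{Id}-T}(X)=\mathsf E\|T(Y)-\xi\|^2 .$$

**Lemma III.5** *The following hold.*

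*(i) $\rho(X)^2=2\,\mathsf E\operatorname{tr}(\mathrm{Id}-G)$.*

*(ii) $\rho(X)\leqslant\rho(X/\sigma)$ for every $\sigma\in\,]0,1[$.*

*(iii) If $F\colon\mathbb R^N\to\mathbb R^N$ is Lipschitz continuous and the preimage of every point is convex, then*

$$\mathsf E\big[\ln|\det\nabla F(Y)|-\ln\det G+\operatorname{tr}(\mathrm{Id}-\nabla F(Y))\big]\leqslant\tfrac12\mathsf E\|F(Y)-\xi\|^2.\tag{6}$$

*Proof.* Stein's identity [9] states that $\mathsf E\langle\xi\mid F(Y)\rangle=\mathsf E\operatorname{tr}\nabla F(Y)$ for Lipschitz $F$.

(i) We have $\rho(X)^2=2N-2\,\mathsf E\langle\xi\mid T(Y)\rangle$, and Stein's identity applies.

(ii) Let $\zeta=T(Y)$, and let $\zeta'$ be the corresponding vector for $X/\sigma+\xi$. By optimality,

$$\mathsf E\langle X+\xi\mid\zeta-\zeta'\rangle\geqslant0,\qquad \mathsf E\langle X+\sigma\xi\mid\zeta'-\zeta\rangle\geqslant0.$$

Adding these inequalities gives $\mathsf E\langle\xi\mid\zeta\rangle\geqslant\mathsf E\langle\xi\mid\zeta'\rangle$, which is the claim.

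(iii) If $F(w)=F(w')$, then $F$ is constant on $[w,w']$. Hence $F$ is injective on the set where $\nabla F$ exists and is invertible. By the area formula, $\pi'=\varphi(F)|\det\nabla F|$ has integral at most one. Jensen's inequality gives $\mathsf E\ln(\pi'/\pi)(Y)\leqslant0$, that is,

$$\mathsf E\big[\ln|\det\nabla F(Y)|-\ln\det G\big]\leqslant\tfrac12\big(\mathsf E\|F(Y)\|^2-N\big).$$

The left-hand side is well defined in $[-\infty,+\infty[$, since $\nabla F$ is bounded and $\ln\det G=\ln\pi(Y)-\ln\varphi(T(Y))$ is integrable. Adding $\mathsf E\operatorname{tr}(\mathrm{Id}-\nabla F(Y))$ to both sides and using Stein's identity yields (6). □

### C. Upper bounds

Define $\ell(\lambda)=-\ln|1-\lambda|-\operatorname{Re}\lambda$ for $\lambda\in\mathbb C$. The next two lemmas are proved in Appendix B.

**Lemma III.6** *Let $\epsilon\in\,]0,1/3]$ and $\lambda\in\mathbb C$.*

*(i) If $|1-\lambda|\geqslant\epsilon$, then $\ell(\lambda)\leqslant(\ln(1/\epsilon)+4)|\lambda|^2$.*

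*(ii) In all cases, $\epsilon^{-1}\int_{1-\epsilon}^1\ell(\theta\lambda)\,d\theta\leqslant(\ln(1/\epsilon)+3)|\lambda|^2$.*

**Lemma III.7** *Let $f$ satisfy (4) with $A$ positive, and let $R\in[1,+\infty[$. If $u_0$ minimizes $\mathcal R_f$ on the ball $\|u\|\leqslant R$, then $\|u-u_0\|\leqslant6R\sqrt{\mathcal R_f(u)}$ on this ball.*

**Proposition III.8** *Let $f$ satisfy (4) with $A$ positive.*

*(i) If $\operatorname{cond}A\leqslant\chi<+\infty$ and $a\geqslant2$, there exists $p\in\mathcal P$ such that, on $\mathbb R^N$,*

$$\mathcal R_p\leqslant\Big(\frac a{a-1}\Big)^2\Big(1+\sqrt2+\sqrt{2\ln(1+a\chi)+8}\Big)^2\,\mathcal R_f .$$

*(ii) If $R\in[1,+\infty[$, there exists $p\in\mathcal P$ such that, on the ball $\|u\|\leqslant R$,*

$$\mathcal R_p\leqslant\big(2+\sqrt{2\ln R+10}\big)^2\,\mathcal R_f .$$

With $a=\max\{2,\ln\chi\}$, this gives the upper bound in Theorem III.2.

*Proof.* Let $X$ take finitely many values in the set under consideration, and let $r^2=\mathsf E\mathcal R_f(X)$. By Lemmas III.4 and III.5(ii), it suffices to bound $\rho=\rho(X/\sigma)$ by the appropriate multiple of $r$, for some $\sigma\in\,]0,1[$. From now on, $Y=X/\sigma+\xi$, and $T$ and $G$ refer to this vector. We set $V=\mathrm{Id}-G$, so that

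$$\mathsf E\|V\|_{\rm F}^2\leqslant\mathsf E\operatorname{tr}V=\rho^2/2.\tag{7}$$

We use part of the noise to smooth $f$. Let $\delta=\sqrt{1-\sigma^2}$, let $\eta$ be an independent standard Gaussian vector, and define

$$m(w)=\sigma^{-1}\mathsf Ef(\sigma w+\delta\eta),\qquad e=m(Y)-X/\sigma,\qquad J=\nabla m(Y).$$

The map $m$ is smooth and satisfies (4). Its Jacobian is $\nabla m(w)=\delta^{-1}\mathsf E[f(\sigma w+\delta\eta)\eta^\top]$. Conditionally on $(X,\xi)$, apply Bessel's inequality to $f(X+\sigma\xi+\delta\eta)-X$ and the orthonormal family $1,\eta_1,\dots,\eta_N$. With $\alpha^2=\mathsf E\|e\|^2$ and $\beta^2=\mathsf E\|J\|_{\rm F}^2$, we obtain

$$\sigma^2\alpha^2+\delta^2\beta^2\leqslant r^2.\tag{8}$$

(i) Property (4) is unchanged when $A$ is multiplied by a positive scalar. We may thus assume that the smallest singular value of $A$ is $a$, so that $|||A|||\leqslant a\chi$. Set

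$$D=(\mathrm{Id}+A)^{-1}A,\qquad S=A(\mathrm{Id}-J).$$

Both $A$ and $S$ are monotone. Consequently,

$$|||D|||\leqslant1,\qquad|||\mathrm{Id}-D|||\leqslant1/a,\qquad|||(\mathrm{Id}+S)^{-1}|||\leqslant1.\tag{9}$$

We apply (6) to a map which blends the matched and unmatched residuals:

$$F=(\mathrm{Id}+A)^{-1}\big(T+A(\mathrm{Id}-m)\big).$$

Preimages of points are convex because $T+A(\mathrm{Id}-m)$ is continuous and monotone, hence maximally monotone. We have $\nabla F(Y)=(\mathrm{Id}+A)^{-1}(G+S)$, and

$$\mathrm{Id}-\nabla F(Y)=(\mathrm{Id}-D)V+DJ,\qquad F(Y)-\xi=(\mathrm{Id}-D)(T(Y)-\xi)-De.\tag{10}$$

To bound the determinant, let $B=G^{-1}-\mathrm{Id}\succeq0$ and $C=\mathrm{Id}-(\mathrm{Id}+S)^{-1}$. Then

$$G^{-1}(G+S)=(\mathrm{Id}+BC)(\mathrm{Id}+S),\qquad(\mathrm{Id}+A)^{-1}(\mathrm{Id}+S)=\mathrm{Id}-DJ.\tag{11}$$

Since $(\mathrm{Id}+S)^{-1}$ is monotone and nonexpansive, the symmetric part $C_s$ of $C$ satisfies $0\preceq C_s\preceq\mathrm{Id}$. Hence $Z=B^{1/2}C_sB^{1/2}$ satisfies $0\preceq Z\preceq B$. Adding a skew-symmetric matrix to a positive definite one cannot decrease its determinant. Therefore

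$$\begin{aligned}\ln\det(\mathrm{Id}+BC)&=\ln\det(\mathrm{Id}+B^{1/2}CB^{1/2})\geqslant\ln\det(\mathrm{Id}+Z)\\&\geqslant\operatorname{tr}\big(Z(\mathrm{Id}+Z)^{-1}\big)\geqslant\operatorname{tr}\big(Z(\mathrm{Id}+B)^{-1}\big)=\operatorname{tr}(VC).\end{aligned}\tag{12}$$

The resolvent identity gives $C=D-DJ(\mathrm{Id}+S)^{-1}$. By (9),

$$\operatorname{tr}(VC)\geqslant\operatorname{tr}(VD)-\|V\|_{\rm F}\|J\|_{\rm F}.\tag{13}$$

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $DJ$. By (10)–(13), the integrand on the left of (6) is at least

$$\operatorname{tr}V-\|V\|_{\rm F}\|J\|_{\rm F}-\sum_{i=1}^N\ell(\lambda_i).$$

By (9) and (11), $|1-\lambda_i|\geqslant1/(1+a\chi)$. Schur's inequality gives $\sum_i|\lambda_i|^2\leqslant\|DJ\|_{\rm F}^2\leqslant\|J\|_{\rm F}^2$. Lemma III.6(i) thus bounds the last sum by $\Lambda\|J\|_{\rm F}^2$, where $\Lambda=\ln(1+a\chi)+4$. Using (6), (7), (9), and (10), we get

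$$\rho^2\leqslant\sqrt2\,\rho\beta+2\Lambda\beta^2+(\rho/a+\alpha)^2 .$$

It follows that $\rho\leqslant c\beta+\rho/a+\alpha$, with $c=\sqrt2+\sqrt{2\Lambda}$. Choose $\sigma^2=1/(1+c)$. The Cauchy–Schwarz inequality and (8) give $\alpha+c\beta\leqslant(1+c)r$, which proves (i).

(ii) Let $u_0$ be as in Lemma III.7, and let $\epsilon=1/(6R)$. For $\theta\in[1-\epsilon,1[$, set

$$F_\theta(w)=w-\theta m(w)-(1-\theta)u_0/\sigma .$$

The map $AF_\theta$ is strongly monotone, so $F_\theta$ is injective. We have

$$F_\theta(Y)-\xi=-\theta e+(1-\theta)(X-u_0)/\sigma.$$

By (8) and Lemma III.7, the mean squared norm of this vector is at most $4r^2/\sigma^2$. Now let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $J$. Since $-\ln\det G\geqslant\operatorname{tr}V$, Inequality (6) gives

$$\rho^2\leqslant\frac{4r^2}{\sigma^2}+2\,\mathsf E\sum_{i=1}^N\ell(\theta\lambda_i).$$

We average over $\theta$. Tonelli's theorem applies because $\ell(\lambda)\geqslant-2|\lambda|$ and $J$ is bounded. Lemma III.6(ii), Schur's inequality, and (8) yield

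$$\rho^2\leqslant\Big(\frac4{\sigma^2}+\frac{2\ln R+10}{1-\sigma^2}\Big)r^2 .$$

Minimizing over $\sigma$ proves (ii). □

**Remark III.9** Proposition III.8 also covers one of the undersampled configurations tested in [1]. Let $H$ have arbitrary nonzero rank, and take a ridge parameter $\kappa>0$, Newton preconditioning, and $Q=\mathrm{Id}$. The limit is then

$$\widetilde x=\operatorname{prox}_g\big((M+\kappa\,\mathrm{Id})^{-1}H^\top Wy\big).$$

After whitening on $\operatorname{ran}M$, the map $f$ is nonexpansive for $\|\cdot\|_{M^\dagger}$, so (4) holds on this space with $A=M^\dagger$. Both prediction bounds follow, with $\chi$ the ratio of the extreme nonzero eigenvalues of $M$ and with $g'$ restricted to $\operatorname{ran}M$.

## IV. An extremal example

In this example, the first coordinate of the signal encodes all the others. An unmatched metric can give this coordinate enough weight to decode them, whereas a matched estimator cannot.

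*a) Ground truths:* Let $n\geqslant2$, $q=2n$, $N=1+n^2$, and $t_n=q^{n+6}$. Write vectors as $v=(v_0,v')$, where $v_0\in\mathbb R$ and $v'$ consists of $n$ blocks of size $n$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the canonical basis of $\mathbb R^n$. For $j\in\{1,\dots,n\}^n$, define $u_j=(c_j,u_j')$ by

$$c_j=\sum_{l=1}^nq^lj_l\leqslant q^{n+1},\qquad u_j'=\big(q^{l+2}\mathbf e_{j_l}\big)_{1\leqslant l\leqslant n}.$$

Let $I_j=[c_j-n/4,c_j+n/4]$. If $l$ is the largest position at which $i$ and $j$ differ, then $|c_i-c_j|\geqslant q^l/2$. Hence

$$\operatorname{dist}(I_i,I_j)\geqslant q^l/4.\tag{14}$$

The set $\mathcal S=\bigcup_jI_j\times\{u_j'\}$ lies in the centered ball of radius $t_n$.

*b) Metrics and regularization:* Fix $\omega\geqslant1$ and choose

$$H=\mathrm{Id},\quad W=M=\operatorname{Diag}(\omega,1,\dots,1),\quad P=M^{-1},\quad Q=\operatorname{Diag}(\omega t_n,1,\dots,1).$$

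Then $A=\operatorname{Diag}(t_n,1,\dots,1)$. Let $\psi$ be the closed convex envelope of the function equal to $q^4v_0^2/2$ on $\mathcal S$ and to $+\infty$ elsewhere. Take $g=\psi\circ M^{1/2}$.

In whitened variables, the Euclidean reconstruction error is measured by $\|\cdot\|_{M^{-1}}$. For $\omega=1$, it coincides with the prediction error.

*c) Error of the unmatched estimator:* Let $z=u_j+\xi$, and suppose that $\|\xi\|_\infty\leqslant n/8$. Set $s=z_0/(1+q^{-n-2})$. Then $|s-c_j|\leqslant|\xi_0|+1/q\leqslant n/4$, so $v=(s,u_j')\in\mathcal S$. Moreover, $A(z-v)=(q^4s,\xi')$.

This vector belongs to $\partial\psi(v)$ as soon as

$$(\forall i)(\forall c\in I_i)\qquad\tfrac12q^4(c-s)^2\geqslant\langle\xi'\mid u_i'-u_j'\rangle.$$

The inequality is clear for $i=j$. Otherwise, with $l$ as in (14), its left-hand side is at least $q^{2l+4}/32$ and its right-hand side is at most $q^{l+3}/4$. It therefore holds, and (3) gives $f(z)=v$.

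The event $\|\xi\|_\infty>n/8$ has probability at most $2N\exp(-n^2/128)$. On this event, the squared error is at most $4t_n^2=\exp(O(n\ln n))$, because $f$ takes its values in the convex hull of $\mathcal S$. Thus, uniformly in $j$,

$$\mathsf E\|f(u_j+\xi)-u_j\|_{M^{-1}}^2\leqslant(1+o(1))/\omega.\tag{15}$$

*d) Error of any matched estimator:* Let $p\in\mathcal P$, and write $\mathrm{Id}-p=\nabla\phi$ with $\phi$ convex and of at most quadratic growth. Draw $j$ uniformly and independently of $\xi$. Set $Y=u_j+\xi$ and $e=p(Y)-u_j$, so that $\nabla\phi(Y)=\xi-e$. Let $r^2=\mathsf E\|e\|_{M^{-1}}^2$, and let $r_l^2$ be the mean squared norm of block $l$ of $e$.

Fix $l$, and let $k=\lceil\ln n\rceil$. Obtain $i$ from $j$ by replacing $j_l$ with an index drawn uniformly among those of the $k$ largest entries of block $l$ of $\xi$. Then $i$ is uniform. If $\eta$ is an independent standard Gaussian vector, $Y'=u_i+\eta$ has the same law as $Y$. Define

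$$d=q^{-l-2}\,\mathsf E[Y'-Y\mid j,\xi].$$

By convexity, $0=\mathsf E\phi(Y')-\mathsf E\phi(Y)\geqslant q^{l+2}\,\mathsf E\langle\xi-e\mid d\rangle$. Therefore

$$\mathsf E\langle e\mid d\rangle\geqslant\mathsf E\langle\xi\mid d\rangle=\tau-Nq^{-l-2}\geqslant\tau-1,\tag{16}$$

where $\tau$ is the expected average of the $k$ largest of $n$ independent standard Gaussian variables. This average dominates the average of the maxima of $k$ disjoint groups of size $\lfloor n/k\rfloor$. Hence $\tau\geqslant(1-o(1))\sqrt{2\ln n}$.

The vector $d$ is the sum of three terms:

- a vector in block $l$, equal to an average of $k$ distinct basis vectors minus $\mathbf e_{j_l}$, whose squared norm is at most $1+1/k$;
- a vector along the first coordinate, of norm at most $n/q^2$;
- the vector $-q^{-l-2}\xi$.

The sum of the last two has root mean square norm at most $1/q$. Since $\mathsf E\|e\|^2\leqslant\omega r^2$, Inequality (16) gives

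$$\tau-1\leqslant\sqrt{1+1/k}\;r_l+\sqrt\omega\,r/q.$$

Average over $l$ and use $\sum_lr_l\leqslant\sqrt n\,r$. Uniformly in $p$, we obtain

$$r^2\geqslant(2-o(1))\,n\ln n=(2-o(1))\ln t_n.\tag{17}$$

*e) Resulting gain:* By (15) and (17), every matched estimator loses a factor of at least $(2\omega-o(1))\ln t_n$ at one of the ground truths. Given $t=\min\{\chi,R\}$, take the largest $n$ with $t_n\leqslant t$. Since $\ln t_{n+1}/\ln t_n\to1$, the lower bounds in Theorem III.2 and Corollary III.3 follow. □

## V. Conclusion

For injective Gaussian models, regular unmatched schemes can reach a prediction accuracy that no matched convex method attains. Their largest advantage is asymptotically $2\ln\min\{\chi,R\}$, so a large gain requires both an exponentially large mismatch and an exponentially large signal-to-noise ratio.

This is a worst-case statement, attained by a purpose-built regularizer, and it does not determine the gain for total variation. The upper bounds establish the existence of $g'$ but do not provide an efficient way to compute its proximity operator.

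## Appendix A. Convex regularization in estimation

In the whitened model, every linear estimator is dominated by one whose matrix is symmetric with spectrum in $[0,1]$ [2], [3]. Such a matrix belongs to $\mathcal P$. Theorem III.2 measures how far this domination fails for the nonlinear family (2). The bound in [1, Proposition III.4] addresses a different quantity, namely the distance between the matched and unmatched limits for the same regularizer.

The risk of a given proximal denoiser is analyzed in [10]. Gaps between convex penalties and Bayesian procedures are established for random designs in [11], [12]. If nonconvex penalties are allowed, the posterior mean is itself a penalized least-squares estimator [13]. None of these works compares the families (1) and (2).

Optimal transport is used for denoising in [14], where the posterior mean is transported to the prior. Here the observation is transported to the noise law. The contraction property for a source which is a Gaussian convolution appears in [15]. Lemma III.5(iii) follows the Jacobian method used for Gaussian transport inequalities in [16], [17], and Lemma III.4 is a standard separation argument from decision theory.

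## Appendix B. Proofs of the auxiliary lemmas

*Proof of Lemma III.4.* Let $(u_i)_{i\geqslant1}$ be dense in $\mathcal B$. Since $\mathcal P$ is convex and the risk is convex in $p$, the set

$$\{c\in\mathbb R^n\mid(\exists p\in\mathcal P)(\forall i\leqslant n)\ \ c_i\geqslant\mathcal R_p(u_i)-h(u_i)\}$$

is convex. If it missed $]-\infty,1/n[^n$, separation would give a probability vector $(w_i)$ such that $\sum_iw_i(\mathcal R_p(u_i)-h(u_i))\geqslant1/n$ for all $p\in\mathcal P$. This would contradict the assumption.

Hence some $p_n\in\mathcal P$ satisfies $\mathcal R_{p_n}(u_i)\leqslant h(u_i)+1/n$ for all $i\leqslant n$. The bound at $u_1$ and nonexpansiveness show that $(p_n(0))$ is bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to some $p\in\mathcal P$. Fatou's lemma gives $\mathcal R_p(u_i)\leqslant h(u_i)$ for every $i$, and continuity extends this inequality to $\mathcal B$. □

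*Proof of Lemma III.6.* For $|\lambda|<1$, we have $\ell(\lambda)\leqslant\sum_{k\geqslant2}|\lambda|^k/k$.

(i) If $|\lambda|\leqslant1-\epsilon$, this series is at most $(1-\epsilon)^{-2}|\lambda|^2\ln(1/\epsilon)$. Otherwise,

$$\ell(\lambda)\leqslant\ln(1/\epsilon)+|\lambda|\leqslant(1-\epsilon)^{-2}|\lambda|^2(\ln(1/\epsilon)+1).$$

For $\epsilon\leqslant1/3$, we have $(1-\epsilon)^{-2}\leqslant1+4\epsilon$ and $4\epsilon(\ln(1/\epsilon)+1)\leqslant3$. The claim follows.

(ii) If $|\lambda|\leqslant1$, the series gives $\ell(\theta\lambda)\leqslant-|\lambda|^2\ln(1-\theta)$, whose average is $|\lambda|^2(\ln(1/\epsilon)+1)$. If $|\lambda|>1$, then

$$\ell(\theta\lambda)\leqslant-\ln\big|\theta-1/|\lambda|\big|+|\lambda|.$$

The average of the first term over an interval of length $\epsilon$ is at most $1+\ln(2/\epsilon)$, which proves the claim. □

*Proof of Lemma III.7.* Let $s=\sqrt{\mathcal R_f(u)}$. If $s\geqslant1/3$, the claim follows from $\|u-u_0\|\leqslant2R$.

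Suppose that $s<1/3$, and set $\mu(w)=\mathsf Ef(w+\xi)$. This map satisfies (4), so $\mathrm{Id}-\theta\mu$ is injective for every $\theta\in\,]0,1[$. We have $\|\mu(u_0)-u_0\|\leqslant s$. For $\|v\|\leqslant1$, the Cauchy–Schwarz inequality gives

$$\|\mu(u+v)-u\|=\big\|\mathsf E\big[(f(u+\xi)-u)\exp(\langle v\mid\xi\rangle-\|v\|^2/2)\big]\big\|\leqslant2s.$$

On the unit ball, the continuous map

$$v\mapsto\theta\big(\mu(u+v)-\mu(u_0)\big)-(u-u_0)$$

is therefore bounded in norm by $3s+2R(1-\theta)$. For $\theta$ close to $1$, Brouwer's theorem provides a fixed point $v$. It satisfies $(\mathrm{Id}-\theta\mu)(u+v)=(\mathrm{Id}-\theta\mu)(u_0)$, so $v=u_0-u$. Letting $\theta\to1$ gives $\|u-u_0\|\leqslant3s\leqslant6Rs$. □
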